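# A DIRECT PROOF OF THE STATIONARITY GUARANTEE FOR ADAM IN STOCHASTIC ENVIRONMENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The manuscript *The Role of Stochastic Environments in Enabling Adam* bounds the expected stationarity measure of bias-corrected, unclipped vector Adam by $(2+4c_0\sqrt{1+2c_1})\epsilon$. Here $c_0$ measures how the environment shifts, and $c_1$ controls its normalized signal-to-noise ratio (NSNR). We give a short, self-contained proof with the same algorithm, parameters and output, and improve the bound to $(3+\sqrt{c_1})\epsilon$. The proof needs no regret bound, online-to-nonconvex conversion or descent inequality. The NSNR condition already makes the mean gradients small, so it suffices to average out the noise and check that recent iterates stay close together.

## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) is often analyzed on non-smooth non-convex objectives by treating its increments as the decisions of an online learner. *The Role of Stochastic Environments in Enabling Adam*, cited below as [RSE], follows this route for the unclipped vector update, which it calls Adam-FTRL. Its main result, Theorem 6.1, is a stationarity guarantee in terms of two environmental constants.

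We observe that one of those constants controls the gradients directly. The NSNR condition bounds the squared mean of a stochastic gradient by $c_1(1-\beta_1)$ times its second moment. That moment is at most $(G+\sigma)^2$, and the theorem sets $1-\beta_1=\epsilon^2/(G+\sigma)^2$. Every mean gradient therefore has size at most $\sqrt{c_1}\,\epsilon$. Our contributions follow from this:

- *A direct proof.* We derive the full theorem from Jensen's inequality, orthogonality of martingale differences and a geometric series.
- *A sharper bound.* The accuracy $(3+\sqrt{c_1})\epsilon$ does not involve $c_0$, and its dependence on $c_1$ has the right order.

### 1.1 RELATED WORK

The online-to-nonconvex conversion is due to Cutkosky et al. (2023). Zhang & Cutkosky (2024) and Ahn et al. (2024) developed discounted versions. Ahn & Cutkosky (2024) obtained complexity $O(\epsilon^{-7/2})$ for clipped Adam, and Xie et al. (2026) treated clipped and damped variants with more general momentum parameters. For unclipped, bias-corrected Adam without an NSNR condition, Liu (2026) and Pang (2026) obtained $O(\epsilon^{-13/2})$ under bounded variance. These analyses all go through regret and concern other algorithms or parameter choices. The only earlier argument we know for the present theorem is that of [RSE].

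Several of our ingredients are known. Testing stationarity with geometrically weighted iterates, and estimating the resulting noise and variance, comes from Zhang & Cutkosky (2024) and Ahn & Cutkosky (2024). The output distribution is that of Ahn et al. (2024). Our Lemma 5.1 is a special case of an increment bound of Pang (2026). We prove every estimate we use. The new step is to apply the NSNR condition to the stationarity measure itself, which removes both the conversion and the regret analysis.

## 2 PRELIMINARIES

Norms are Euclidean. As in the proofs of [RSE], expectations cover all randomness of the run.

**Assumption 2.1.** The function $F:\mathbb R^d\to\mathbb R$ is differentiable, and:

- $\Delta:=F(\mathbf x_0)-\inf F<\infty$, and $\|\nabla F(\mathbf x)\|\le G$ for all $\mathbf x$.
- A query at $\mathbf x$ uses fresh randomness and returns $\mathbf g$ with $\mathbb E\mathbf g=\nabla F(\mathbf x)$ and $\mathbb E\|\mathbf g-\nabla F(\mathbf x)\|^2\le\sigma^2$.

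In particular, $\mathbb E\|\mathbf g\|^2\le(G+\sigma)^2$. We do not need the further well-behavedness condition of [RSE].

**Definition 2.2 (Stationarity).** A point $\mathbf x$ is $(\lambda,\rho)$-stationary if $\|\nabla F(\mathbf x)\|^{[\lambda]}\le\rho$, where

$$\|\nabla F(\mathbf x)\|^{[\lambda]}:=\inf_{p:\ \mathbb E_{\mathbf y\sim p}\mathbf y=\mathbf x}\Big\{\|\mathbb E_{\mathbf y\sim p}\nabla F(\mathbf y)\|+\lambda\,\mathbb E_{\mathbf y\sim p}\|\mathbf y-\mathbf x\|^2\Big\}.$$

## 3 BACKGROUND

### 3.1 THE ITERATION AND ITS OUTPUT

Write $\beta:=\beta_1\in(0,1)$ and $\delta:=1-\beta$.

**Algorithm 1.** For $t=1,\dots,T$:

1. Obtain an increment $\mathbf z_t$ from the learner, as a function of $\mathbf g_1,\dots,\mathbf g_{t-1}$.
2. Set $\mathbf x_t=\mathbf x_{t-1}+\rho_t\mathbf z_t$, with a fresh $\rho_t\sim\mathrm{Exp}(1)$.
3. Query a stochastic gradient $\mathbf g_t$ at $\mathbf x_t$.

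Return $\widetilde{\mathbf x}_\tau$, where $\tau$ is independent of the run and

$$\widetilde{\mathbf x}_t=\sum_{s=1}^t\frac{\delta\beta^{t-s}}{1-\beta^t}\,\mathbf x_s,\qquad
\mathbb P(\tau=t)=\begin{cases}(1-\beta^t)/T,&t<T,\\ (1-\beta^T)/(\delta T),&t=T.\end{cases}\tag{1}$$

This is Algorithm 1 of [RSE], with its moving average written in closed form.

### 3.2 LIMITATIONS OF THE PRIOR ARGUMENT

The argument of [RSE] combines a segment-wise descent inequality (its Lemma 4.5), a conversion theorem (Theorem 4.6), an increment bound (Lemma 5.1) and a regret bound (Theorem 5.2). It imports a random-scaling identity and a variance lemma, and defers the proof of the conversion theorem to earlier work. Also, the last step of its regret proof, as written, needs $\eta\le\delta D/\sqrt{1-\beta^t}$, while the chosen $\eta$ satisfies the reverse inequality. Our proof invokes none of these results.

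### 3.3 PAPER ORGANIZATION

Section 4 recalls the environmental constants, and Section 5 bounds the increments. Section 6 states and interprets the guarantee. Appendix A contains the proofs.

## 4 THE STOCHASTIC ENVIRONMENT

### 4.1 ENVIRONMENTAL NSNR

Let $(\mathcal F_t)$ be any filtration to which $(\mathbf g_t)$ is adapted. Let $\boldsymbol\mu_t$ and $\boldsymbol\Sigma_t$ be the mean and covariance of $\mathbf g_t$ given $\mathcal F_{t-1}$. This covers both ways in which [RSE] uses these symbols:

- *Independent costs* (its Definition 4.1). If the $\mathbf g_t$ are independent, take $\mathcal F_t=\sigma(\mathbf g_1,\dots,\mathbf g_t)$. Then $\boldsymbol\mu_t$ and $\boldsymbol\Sigma_t$ are the ordinary mean and covariance.
- *Oracle moments* (the proof of its Lemma 4.5). Take $\mathcal F_t=\mathcal H_t:=\sigma(\mathbf g_1,\dots,\mathbf g_t,\rho_1,\dots,\rho_{t+1})$. Then $\boldsymbol\mu_t=\nabla F(\mathbf x_t)$.

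**Definition 4.1 (NSNR; [RSE, Definition 4.3]).** The constant $c_1\ge0$ is such that, almost surely for every $t\le T$,

$$\|\boldsymbol\mu_t\|^2\le c_1\delta\,\big(\|\boldsymbol\mu_t\|^2+\operatorname{Tr}\boldsymbol\Sigma_t\big).$$

The bracket equals $\mathbb E[\|\mathbf g_t\|^2\mid\mathcal F_{t-1}]$, so

$$\mathbb E\|\boldsymbol\mu_t\|^2\le c_1\delta\,\mathbb E\|\mathbf g_t\|^2.\tag{2}$$

### 4.2 ENVIRONMENTAL SHIFTING COMPLEXITY

**Definition 4.2 (Shifting complexity; [RSE, Definition 4.4]).** Split $\{1,\dots,T\}$ into $N$ consecutive segments, with the cost distribution fixed on each. Let segment $i$ have length $n_i$ and last index $e_i$. The constant $c_0$ is any upper bound on $\sum_{i=1}^N\beta^{T-e_i}\sqrt{1-\beta^{n_i}}$.

Removing the square roots leaves a telescoping sum, so $c_0\ge1-\beta^T$, as [RSE] notes. We use only the weaker inequality

$$c_0\ge\tfrac23(1-\beta^T).\tag{3}$$

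The slack also covers the formula as printed in [RSE], whose last radical has the exponent $n_N-1\ge1$ in place of $n_N$. Indeed, $1-\beta^{n-1}\ge\frac12(1-\beta^n)$ for $n\ge2$, and $1/\sqrt2>2/3$.

## 5 ADAM-FTRL AND ITS INCREMENTS

For $n\ge1$, Adam-FTRL plays $\mathbf z_{n+1}=-\eta\,\mathbf m_n/\sqrt{v_n}$, where

$$\mathbf m_n=\frac{1-\beta_1}{1-\beta_1^n}\sum_{s=1}^n\beta_1^{n-s}\mathbf g_s,\qquad
v_n=\frac{1-\beta_2}{1-\beta_2^n}\sum_{s=1}^n\beta_2^{n-s}\|\mathbf g_s\|^2.$$

By convention $\mathbf z_1=0$, and $\mathbf z_{n+1}=0$ if $v_n=0$.

**Lemma 5.1.** *If $\beta_1\le\beta_2\le\sqrt{\beta_1}$, then $\|\mathbf z_t\|\le\sqrt2\,\eta$ for all $t$.*

The proof is in Appendix A.1.

## 6 OPTIMIZATION GUARANTEE

### 6.1 CONVERGENCE BEHAVIOR

The parameters below are those of [RSE, Theorem 6.1]. That theorem takes $\eta$ from its Theorem 5.2 and the range of $\beta_2$ from its Lemma 5.1.

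**Theorem 6.1.** *Let Assumption 2.1 hold, and let $\lambda>0$ and $0<\epsilon<G+\sigma$. Run Algorithm 1 with Adam-FTRL, using*

$$\beta_1=1-\frac{\epsilon^2}{(G+\sigma)^2},\qquad \beta_1\le\beta_2\le\sqrt{\beta_1},\qquad D=\frac{1-\beta_1}{8}\sqrt{\frac\epsilon\lambda},\qquad \eta=\sqrt{1-\beta_1}\,D,$$

*for an integer number of rounds*

$$T\ge\max\Big(8\Delta\lambda^{1/2}(G+\sigma)^2\epsilon^{-7/2},\ \ 4c_0\sqrt{1+2c_1}\,(G+\sigma)^2\epsilon^{-2}\Big),$$

*where $c_0,c_1$ are as in Section 4. Then*

$$\mathbb E\,\|\nabla F(\widetilde{\mathbf x}_\tau)\|^{[\lambda]}\ \le\ (3+\sqrt{c_1})\,\epsilon\ \le\ \big(2+4c_0\sqrt{1+2c_1}\big)\,\epsilon.$$

The proof is in Appendix A.2.

### 6.2 INTERPRETATION

The only property of the learner used in the proof is $\|\mathbf z_t\|\le2D$, and the $\Delta$-dependent requirement on $T$ is never used. The guarantee thus holds for any learner with such increments whose run satisfies the NSNR condition, even one that never moves. With oracle moments, assuming $c_1=O(1)$ already means that every iterate has gradient $O(\epsilon)$.

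At the prescribed parameters, a finer analysis of Adam cannot remove the dependence on $c_1$. The next statement is a complement and plays no role in the proof of Theorem 6.1.

**Proposition 6.2.** *Let $G=\sigma=1$, $\lambda>0$, $0<\epsilon<2$ and $0<\sqrt{c_1}\,\epsilon\le\frac14$. There is a one-dimensional instance satisfying Assumption 2.1 and Definition 4.1 (with oracle moments) on which the algorithm of Theorem 6.1, with $c_0=\delta^{-1/2}$ and the smallest allowed $T$, has*

$$\mathbb E\|\nabla F(\widetilde{\mathbf x}_\tau)\|^{[\lambda]}\ge\tfrac14\sqrt{c_1}\,\epsilon.$$

The proof is in Appendix A.3.

## 7 DISCUSSION

The main theorem of [RSE] holds with a better constant, by a direct estimate of the two terms in the stationarity measure. The proof also shows the limits of the statement.

- **Role of the constants.** The accuracy is governed by $c_1$. The constant $c_0$ serves only to ensure that the run lasts at least $1/(1-\beta_1)$ rounds.
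- **Convergence without an NSNR condition.** The theorem does not show that unclipped Adam reaches stationarity in $O(\epsilon^{-7/2})$ rounds from a region of large gradients. Liu (2026) raises that question, and we do not address it.

## REFERENCES

[RSE] Anonymous. The role of stochastic environments in enabling Adam. Manuscript under double-blind review.

Kwangjun Ahn and Ashok Cutkosky. Adam with model exponential moving average is effective for nonconvex optimization. *NeurIPS*, 2024. arXiv:2405.18199.

Kwangjun Ahn, Gagik Magakyan, and Ashok Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv:2411.07061, 2024.

Ashok Cutkosky, Harsh Mehta, and Francesco Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. *ICLR*, 2015. arXiv:1412.6980.

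Zijian Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326, 2026.

Yijiang Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383, 2026.

Yan-Feng Xie, Yu-Jie Zhang, Peng Zhao, and Zhi-Hua Zhou. Dynamic regret via discounted-to-dynamic reduction with applications to curved losses and Adam optimizer. arXiv:2602.08372, 2026.

Qinzi Zhang and Ashok Cutkosky. Random scaling and momentum for non-smooth non-convex optimization. arXiv:2405.09742, 2024.

## A APPENDIX

### A.1 PROOF FOR SECTION 5

*Proof of Lemma 5.1.* The weights in $\mathbf m_n$ sum to one, so

$$\|\mathbf m_n\|^2\overset{(i)}{\le}\frac{1-\beta_1}{1-\beta_1^n}\sum_{s=1}^n\beta_1^{n-s}\|\mathbf g_s\|^2\overset{(ii)}{\le}\frac{1-\beta_1}{1-\beta_2}\,v_n\overset{(iii)}{\le}2v_n.$$

Here (i) is Jensen's inequality, (ii) uses $\beta_1\le\beta_2$, and (iii) uses $1-\beta_1\le1-\beta_2^2\le2(1-\beta_2)$. $\square$

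### A.2 PROOF FOR SECTION 6.1

*Proof of Theorem 6.1.* Fix $t$ and put $w_s=\delta\beta^{t-s}/(1-\beta^t)$ for $1\le s\le t$. The distribution with mass $w_s$ at $\mathbf x_s$ has mean $\widetilde{\mathbf x}_t$, and its variance is at most its second moment about $\mathbf x_t$. Definition 2.2 therefore gives

$$\|\nabla F(\widetilde{\mathbf x}_t)\|^{[\lambda]}\le\underbrace{\Big\|\sum_{s=1}^t w_s\nabla F(\mathbf x_s)\Big\|}_{\text{Part 1}}+\underbrace{\lambda\sum_{s=1}^t w_s\|\mathbf x_s-\mathbf x_t\|^2}_{\text{Part 2}}.$$

**Part 1.** We have $\mathbb E\|\mathbf g_s\|^2\le(G+\sigma)^2=\epsilon^2/\delta$, so (2) gives $\mathbb E\|\boldsymbol\mu_s\|\le\sqrt{c_1}\,\epsilon$. Write

$$\nabla F(\mathbf x_s)=\boldsymbol\mu_s+(\mathbf g_s-\boldsymbol\mu_s)-(\mathbf g_s-\nabla F(\mathbf x_s)).$$

The two brackets are martingale difference sequences, for $(\mathcal F_s)$ and $(\mathcal H_s)$ respectively. Each is $\mathbf g_s$ minus a conditional mean, so its second moment is at most $\epsilon^2/\delta$. By orthogonality, the weighted sum of either sequence has second moment at most

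$$\frac{\epsilon^2}{\delta}\sum_s w_s^2\le\frac{\epsilon^2}{\delta}\max_s w_s=\frac{\epsilon^2}{1-\beta^t}.$$

Hence $\mathbb E[\text{Part 1}]\le\sqrt{c_1}\,\epsilon+2\epsilon/\sqrt{1-\beta^t}$.

**Part 2.** By Lemma 5.1, $\|\mathbf z_s\|\le\sqrt2\,\eta\le2D$. A sum of $k$ independent $\mathrm{Exp}(1)$ variables has second moment $k(k+1)$, so $\mathbb E\|\mathbf x_{t-k}-\mathbf x_t\|^2\le4D^2k(k+1)$. Let $K$ be geometric, with $\mathbb P(K=k)=\delta\beta^k$ for $k\ge0$. Then $w_{t-k}=\mathbb P(K=k\mid K<t)$, and conditioning on $K<t$ can only lower the mean of an increasing function of $K$. Hence

$$\mathbb E[\text{Part 2}]\le4\lambda D^2\,\mathbb E[K(K+1)]=\frac{8\beta\lambda D^2}{\delta^2}\le\frac\epsilon8.$$

**Averaging over $\tau$.** The choice of $T$ gives $\delta T\ge4c_0$, so $\beta^T\le e^{-4c_0}\le1/(1+4c_0)$. By (3), $c_0>0$ and $c_0\ge\frac23\cdot\frac{4c_0}{1+4c_0}$. Therefore

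$$\delta T\ge4c_0\ge\tfrac53.\tag{4}$$

By (1) and (4),

$$\mathbb E\,\frac1{1-\beta^\tau}=\frac{T-1}T+\frac1{\delta T}\le2.$$

Adding the two parts and applying Jensen's inequality in $\tau$,

$$\mathbb E\|\nabla F(\widetilde{\mathbf x}_\tau)\|^{[\lambda]}\le\Big(\sqrt{c_1}+2\sqrt2+\tfrac18\Big)\epsilon\le(3+\sqrt{c_1})\,\epsilon.$$

Finally, (4) gives $1+\sqrt{c_1}\le\sqrt2\,\sqrt{1+c_1}\le4c_0\sqrt{1+2c_1}$, which is the second inequality of the theorem. $\square$

### A.3 PROOF FOR SECTION 6.2

*Proof of Proposition 6.2.* Put $a=\sqrt{c_1}\,\epsilon/2\le\frac18$. For $L\ge1$, take $x_0=0$ and $F'(x)=-a\min(1,e^{L-x})$. Let the oracle add an independent uniform sign to $F'(x)$. Then $\Delta=a(L+1)\le2aL$, and the NSNR is at most $a^2=c_1\delta$. Segments of length one make $c_0=\delta^{-1/2}$ admissible. Choose $L$ so large that $\lambda L^2\ge4a$ and the first term in the requirement on $T$ is the larger one.

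The parameter choices then give $(T-1)\eta\le\Delta/2\le L/8$. By Lemma 5.1 and $z_1=0$, the expected length of the whole path is at most $\sqrt2L/8$. By Markov's inequality, with probability at least $\frac12$ all iterates, and hence the output, lie in $(-\infty,L/2]$.

Take any distribution with mean $x\le L/2$, and let $q$ be its mass on $(L,\infty)$. Since $F'\le0$ everywhere and $F'=-a$ on $(-\infty,L]$, its value in Definition 2.2 is at least $a(1-q)+\lambda qL^2/4\ge a$. The expected stationarity measure is therefore at least $a/2=\sqrt{c_1}\,\epsilon/4$. $\square$
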